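# An Interior-Point Method for MPECs with Quadratic Convergence under a Sharp Second-Order Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study an interior-point method for mathematical programs with equilibrium constraints (MPECs) whose data have locally Lipschitz second derivatives. Like the method of DeMiguel, Friedlander, Nogales and Scholtes, which it extends, it solves one linear system per iteration and keeps its subproblems strictly feasible in the limit. Given a nearby starting point and a suitable identification tolerance, it converges Q-quadratically whenever the reduced Hessians of the Fritz John multipliers have no common null vector. No constraint qualification, strict complementarity, strong stationarity or quadratic growth is assumed.

A converse is also proved. If the condition fails at a local minimizer, then any prescribed method that uses local information converges at best linearly to the minimizer of some perturbed MPEC with the same active set and Jacobian ranks. The perturbation is arbitrarily small in the $C^2$ norm on the active face, and on the whole space if the minimizer is calm.

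**Key words.** mathematical programs with equilibrium constraints, interior-point methods, degeneracy, quadratic convergence, lower bounds

**AMS subject classifications.** 65K05, 90C30, 90C33, 90C51

## 1. Introduction

An optimization model that requires some system to be in equilibrium usually has complementarity conditions among its constraints. With slack variables, such a model can be written as

$$
\text{(MPEC)}\qquad \underset{x}{\text{minimize}}\ \ f(x)\quad\text{subject to}\quad c(x)=0,\quad x\in\Omega,
$$

where $f:\mathbb R^N\to\mathbb R$, $c:\mathbb R^N\to\mathbb R^m$, and

$$
\Omega=\{x\ge0 \mid x_jx_{j'}=0\ \text{ for all }\{j,j'\}\in\mathcal C\}.
$$

Here $\mathcal C$ consists of $n$ disjoint pairs of indices, and $j'$ is called the partner of $j$.

The inequalities that describe $\Omega$ cannot all hold strictly, so interior-point methods work with relaxations. DeMiguel, Friedlander, Nogales and Scholtes [2] relax both the bounds and the products, and they tighten only some of these constraints. Their main result [2, Theorem 5.6] gives local convergence of order $1+\tau$, with $\tau<1$, to a strongly stationary point. It assumes the MPEC linear independence constraint qualification (MPEC-LICQ), a strong second-order sufficient condition, and strict complementarity for the unpaired variables.

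We ask how far these assumptions can be weakened, by any method. The answer is a condition that we call *joint nondegeneracy* (Definition 2.3).

- At a jointly nondegenerate point $x^*$, an extension of the method of [2] converges Q-quadratically in the primal-dual variables. Its subproblems are strictly feasible and its linear systems have bounded condition numbers (Theorem 5.4). It needs a starting point $x^0$ and a small tolerance that exceeds a fixed multiple of $\|x^0-x^*\|$.
- Under a quadratic growth condition that follows from the assumptions of [2], the tolerance can be computed from any bounded multiplier estimate with a small residual (Corollary 5.5).
- At a local minimizer that is not jointly nondegenerate, no method based on local information converges superlinearly on all nearby problems with the same active set and Jacobian ranks (Theorem 6.2). "Nearby" refers to the $C^2$ norm on the active face, or on $\mathbb R^N$ if the minimizer is calm.

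### 1.1. Other work on MPECs

Raghunathan and Biegler [20] combine an interior-point method with the relaxation of Scholtes [22], and Leyffer, López-Calva and Nocedal [16] combine one with a penalty. Their local analyses use MPEC-LICQ, second-order sufficiency and forms of strict complementarity. Two-sided relaxation also appears in the recent solver of Pozharskiy et al. [19].

Other classes of methods need less. Izmailov and Solodov [12] identify the active set and obtain quadratic convergence under MPEC-LICQ and second-order sufficiency, without strict complementarity. Harder, Mehlitz and Wachsmuth [9] apply a semismooth Newton method under MPEC-LICQ and a second-order condition, and they weaken the former for linear-quadratic problems. Nurkanović [18] treats sequential quadratic programming (SQP) with complementarity constraints at strongly stationary points with unique multipliers. Guo, Lin and Ye [8] assume an error bound for a stationarity system.

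In nonlinear programming, stabilized SQP needs no constraint qualification. It must start near a multiplier that satisfies second-order sufficiency or, for equality constraints, is noncritical [4, 13, 24]. Anitescu [1] obtains superlinear convergence under quadratic growth and the Mangasarian–Fromovitz condition. Section 3.2 gives a jointly nondegenerate minimizer at which strong stationarity, MPEC-LICQ and quadratic growth all fail, and at which every reduced Hessian is singular.

Several of our tools are borrowed.

- The two-sided relaxation and the outline of the convergence proof come from [2].
- Identification by a power of a residual is due to Facchinei, Fischer and Kanzow [3].
- The closest antecedents of our search direction are the Gauss–Newton methods of Izmailov and Solodov [11] and Izmailov and Uskov [14], which use overdetermined defining systems. The latter treats equality constraints through the Fritz John conditions and characterizes the assumptions needed by that particular method. Appending rank conditions to a singular system is also the principle of deflation [10, 17].
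- The one-dimensional part of our lower bound is modeled on the near optimality of bisection for smooth functions, due to Sikorski and Trojan [23].

We know of no earlier second-order condition for MPECs that has been shown to be sufficient for fast convergence of one method and necessary for that of every method.

### 1.2. Definitions

Throughout, $f$ and $c$ have locally Lipschitz second derivatives, and $x^*$ is feasible for (MPEC). Norms are Euclidean, $e$ is a vector of ones, $e_j$ is a coordinate vector, and $\circ$ is the componentwise product. Put

$$
\mathcal A=\{j\mid x^*_j=0\},\qquad \mathcal I=\{j\mid x^*_j>0\},\qquad \mathcal F=\{x\mid x_{\mathcal A}=0\}.
$$

We call $\mathcal F$ the *active face*. Near $x^*$, membership in $\Omega$ depends only on $x_{\mathcal A}$, and $\Omega$ contains $\mathcal F$. Near the origin, $\Omega-x^*$ coincides with a closed cone $\mathcal T$.

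Write $F=(F_0,\dots,F_m)=(f,c)$ and $J=F'(x^*)$. The symbols $\nabla_{\mathcal I}$ and $J_{\mathcal I}$ refer to derivatives with respect to $x_{\mathcal I}$. Define

$$
T=\{d\in\mathcal F\mid c'(x^*)d=0\},\qquad 
\Lambda=\{\lambda\in\mathbb R^{m+1}\mid J_{\mathcal I}^T\lambda=0\},\qquad 
H(\lambda)=\sum_{i=0}^m\lambda_i\nabla^2F_i(x^*).
$$

Thus $\Lambda$ is the space of Fritz John multipliers without sign restrictions. The restriction of the bilinear form $H(\lambda)$ to $T$ is the *reduced Hessian* of $\lambda$.

## 2. Optimality conditions for MPECs

### 2.1. First-order conditions and constraint qualifications

Let $\mathcal L(x,y)=f(x)-y^Tc(x)$. We call $y$ a *multiplier* if $z=\nabla_x\mathcal L(x^*,y)$ satisfies $z_{\mathcal I}=0$. The pair $(x^*,y)$ is *strongly stationary* [21] if also $z_j\ge0$ for each $j\in\mathcal A$ that has no partner in $\mathcal I$. MPEC-LICQ means that the vectors $\nabla_{\mathcal I}c_i(x^*)$ are linearly independent.

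A local minimizer $x^*$ is *calm* if, for some $\rho>0$,

$$
f(x)+\rho\|c(x)\|\ge f(x^*)\quad\text{for all }x\in\Omega\text{ near }x^*. \tag{2.1}
$$

This holds whenever the distance from $x\in\Omega$ to the feasible set is locally $O(\|c(x)\|)$, and hence under MPEC-LICQ or for affine $c$. Calmness is needed only for one assertion in section 6.

### 2.2. Second-order conditions

**Definition 2.1.** A strongly stationary pair $(x^*,y)$ satisfies the *second-order sufficient condition* (SOSC) if $d^T\nabla^2_{xx}\mathcal L(x^*,y)d>0$ for all nonzero $d\in\mathcal T$ with $c'(x^*)d=0$ and $z\circ d=0$.

Both second-order conditions in [2] imply this one.

**Definition 2.2.** The point $x^*$ satisfies *quadratic growth* (QG) if, for some $\kappa>0$,

$$
\max\{f(x)-f(x^*),\,\|c(x)\|\}\ge\kappa\|x-x^*\|^2\quad\text{for all }x\in\Omega\text{ near }x^*.
$$

Such points are the essential local minimizers of second order of Gfrerer [7].

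**Definition 2.3.** The point $x^*$ is *jointly nondegenerate* if $d=0$ is the only $d\in T$ such that

$$
u^TH(\lambda)d=0\quad\text{for all }u\in T\text{ and all }\lambda\in\Lambda. \tag{2.2}
$$

**Proposition 2.4.**

(a) *SOSC implies QG.*

(b) *QG implies that some $\lambda\in\Lambda$ has a nonsingular reduced Hessian. In particular, it implies joint nondegeneracy.*

*Proof.* (a) Suppose QG fails. Then there are points $x^*+h^k\in\Omega$, with $0<t_k=\|h^k\|\to0$, at which $f-f(x^*)\le o(t_k^2)$ and $c=o(t_k^2)$. We may assume $h^k/t_k\to d$, so that $d\in\mathcal T$ and $c'(x^*)d=0$. Expanding $\mathcal L$ gives

$$
z^Th^k+\tfrac12t_k^2\,d^T\nabla^2_{xx}\mathcal L(x^*,y)d\le o(t_k^2).
$$

By strong stationarity, each $z_jh^k_j$ is nonnegative for large $k$. Division by $t_k$ gives $z\circ d=0$, and division by $t_k^2$ then contradicts SOSC.

(b) We first show that for each nonzero $d\in T$ some $\lambda\in\Lambda$ has $d^TH(\lambda)d\ne0$. If not, $F''(x^*)(d,d)$ is orthogonal to $\Lambda$, so $F''(x^*)(d,d)+Jh=0$ for some $h\in\mathcal F$. Change the sign of $d$, if necessary, so that $f'(x^*)d\le0$. For small $t>0$ the point $x(t)=x^*+td+\frac12t^2h$ lies in $\Omega$, and $F(x(t))=F(x^*)+tJd+o(t^2)$. This contradicts QG.

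The rest is a classical maximal-rank argument (cf. [5]). Let $\bar\lambda\in\Lambda$ maximize the rank of the reduced Hessian, and suppose that this form has a null vector $d\neq0$. Let $S$ be its matrix on a complement of its null space; $S$ is nonsingular. Choose $\lambda\in\Lambda$ with $d^TH(\lambda)d\ne0$. On the span of the complement and $d$, the form $H(\bar\lambda+t\lambda)$ has determinant $t\,d^TH(\lambda)d\,\det S+O(t^2)$. This is nonzero for small $t\ne0$, which contradicts maximality. □

## 3. A relaxation scheme for degenerate MPECs

This section describes the relaxation in terms of $x^*$. Section 4 explains how to compute it from a nearby point.

### 3.1. Strictly feasible relaxations

We first move dependent constraints into the objective. For $i=1,\dots,m$ in turn, put $i$ in a set $\mathcal B$ if $\nabla_{\mathcal I}c_i(x^*)$ lies outside the span of the gradients already chosen, and put $i$ in $\mathcal N$ otherwise. Finally, put $0$ in $\mathcal N$ if $\nabla_{\mathcal I}f(x^*)$ lies in the span of the chosen gradients.

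The rows of $J_{\mathcal I}$ indexed by $\mathcal N$ are combinations of those indexed by $\mathcal B$, and the rows outside $\mathcal N$ are independent. Hence for each $\omega\in\mathbb R^{m+1}$ there is exactly one $\hat\omega\in\Lambda$ with $\hat\omega_{\mathcal N}=\omega_{\mathcal N}$. It vanishes outside $\mathcal B\cup\mathcal N$, and $\omega\mapsto\hat\omega$ is a linear map onto $\Lambda$.

Fix a weight matrix $W$ with columns $\omega^1,\dots,\omega^q\in\mathbb R^{m+1}$, and set

$$
\varphi_l=\sum_{i\in\mathcal N}\omega^l_iF_i\quad(l=1,\dots,q),\qquad z^*=J^T\hat\omega^1 .
$$

**Definition 3.1.** $W$ is *admissible* if the reduced Hessians of $\hat\omega^1,\dots,\hat\omega^q$ have no common nonzero null vector.

Three choices are of interest, and none requires knowledge of $x^*$.

- (W1) The identity matrix is admissible exactly when $x^*$ is jointly nondegenerate.
- (W2) Under QG, almost every single column $\omega$ is admissible. Indeed, by Proposition 2.4 the determinant of the reduced Hessian of $\hat\omega$ is a nonzero polynomial in $\omega$.
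- (W3) Under MPEC-LICQ and SOSC, we have $\mathcal N=\{0\}$, and the column $(1,0,\dots,0)^T$ is admissible. In this case $\varphi_1=f$.

Next, let $g:\mathbb R^N\to\mathbb R^{N+n}$ list the functions $x_j$ and $-x_jx_{j'}$, so that $\Omega=\{x\mid g(x)\ge0\}$. For $\delta\ge0$ and a vector $\pi$ with $\pi_{\mathcal I}=0$, the relaxed problem is

$$
\text{(MPEC-}\delta)\qquad \underset{x}{\text{minimize}}\ \ \varphi_1(x)+\pi^Tx\quad\text{subject to}\quad c_{\mathcal B}(x)=0,\quad g(x)+\delta\ge0 .
$$

Each variable $j\in\mathcal A$ will be held at zero by one inequality, with index $i(j)$. Let $\mathcal P$ be a set of indices in $\mathcal A$ that have partners in $\mathcal I$. For $j\in\mathcal P$ we use the product constraint, and for $j\in\mathcal A\setminus\mathcal P$ we use the bound. Then

$$
\nabla g_{i(j)}(x^*)=\beta_j(x^*)e_j,\qquad 
\beta_j(x)=\begin{cases}-x_{j'},&j\in\mathcal P,\\ 1,&j\in\mathcal A\setminus\mathcal P.\end{cases} \tag{3.1}
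$$

Fix any constants $\zeta,\bar\delta>0$. Put $\mathcal E=\{i(j)\mid j\in\mathcal A\}$ and

$$
\delta^*_i=0\quad(i\in\mathcal E),\qquad \delta_i^*=\bar\delta\quad(i\notin\mathcal E). \tag{3.2}
$$

The purpose of $\pi$ is to make the multipliers on $\mathcal E$ positive. We call $(\mathcal P,\pi)$ *compatible* if

$$
z^*_j+\pi_j\le-\zeta/2\quad(j\in\mathcal P),\qquad z^*_j+\pi_j\ge\zeta/2\quad(j\in\mathcal A\setminus\mathcal P). \tag{3.3}
$$

In case (W3) with $\pi=0$, this is the relaxation of [2], except that the bounds on unpaired variables are relaxed too.

### 3.2. An example

Write $u=(x_4-1,\,x_5-1,\,x_6-1)$, and consider

$$
\begin{array}{ll}
\text{minimize}& x_1-2x_2+\|u\|^4\\
\text{subject to}& x_1-x_2-x_3=0,\quad u_1u_3=0,\quad u_2u_3=0,\\
& x\ge0,\quad x_1x_2=0 .
\end{array}
$$

The linear part is adapted from problem *ralph1* in [15]. Feasibility forces $x_2=0$, so the unique minimizer is $x^*=(0,0,0,1,1,1)$. It is calm, with $\rho=2$.

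MPEC-LICQ fails because $J_{\mathcal I}=0$. Every multiplier gives $z_1+z_2=-1$, so $x^*$ is not strongly stationary. QG fails along $u=(t,0,0)$.

The space $T$ is the $u$-space, and the reduced Hessians are

$$
\begin{bmatrix}0&0&\lambda_2\\0&0&\lambda_3\\ \lambda_2&\lambda_3&0\end{bmatrix},\qquad\lambda\in\Lambda=\mathbb R^4 .
$$

Each of them is singular, but they have no common null vector. Hence $x^*$ is jointly nondegenerate.

With $W=I$ and $\zeta=1$, the choice $\pi=(0,3,1,0,0,0)$ turns the linear part of the objective into $x_1+x_2+x_3$. The bounds then hold these three variables at zero, and the product constraint can stay relaxed. The variable $u$ is determined by the equations $\nabla_uc_2=\nabla_uc_3=0$, which are among those introduced next. The same remarks apply if $\|u\|^4$ is replaced by the flat function $\exp(-1/\|u\|^2)$.

### 3.3. Reformulation

Introduce slacks $s$ and multipliers $v$ for the inequalities, and vectors $y_1,\dots,y_q\in\mathbb R^{\mathcal B}$. For $w=(x,s,v,y_1,\dots,y_q)$ and a barrier parameter $\mu$, let $r(w;\mu,\delta)=(r_d,r_p)$, where

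$$
r_d=\begin{bmatrix}\nabla\varphi_1(x)+\pi-c_{\mathcal B}'(x)^Ty_1-g'(x)^Tv\\[2pt] \big[\nabla\varphi_l(x)-c_{\mathcal B}'(x)^Ty_l\big]_{\mathcal I},\ \ l=2,\dots,q\end{bmatrix},\qquad 
r_p=\begin{bmatrix}c_{\mathcal B}(x)\\ g(x)+\delta-s\\ s\circ v-\mu e\end{bmatrix}.
$$

For $q=1$, the equations $r=0$ are the usual primal-dual equations of (MPEC-$\delta$). For $q>1$ they also require stationarity of the other functions $\varphi_l$.

Let $K(w)$ be the Jacobian of $r$, with row blocks $K_d(w)$ and $K_p(w)$. It does not depend on $\mu$, $\delta$, $\mathcal P$ or $\pi$. Define $w^*$ by $x=x^*$ and

$$
s^*=g(x^*)+\delta^*,\qquad y_l^*=-\hat\omega^l_{\mathcal B},\qquad 
v^*_{i(j)}=\frac{z_j^*+\pi_j}{\beta_j(x^*)}\ \ (j\in\mathcal A),\qquad v_i^*=0\ \ (i\notin\mathcal E). \tag{3.4}
$$

**Theorem 3.2.** *Let $W$ be admissible and $(\mathcal P,\pi)$ compatible. Then:*

(a) *$r(w^*;0,\delta^*)=0$, $s^*,v^*\ge0$, and $s^*+v^*>0$.*

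(b) *The active constraint gradients of (MPEC-$\delta^*$) are independent at $x^*$, and there is a point that is strictly feasible for (MPEC-$\delta$) for all $\delta\ge\delta^*$.*

(c) *$K(w^*)$ has full column rank, and $K_p(w^*)$ has full row rank.*

*Proof.* (a) By (3.2), $s^*$ vanishes on $\mathcal E$ and is positive elsewhere. By (3.3), $v^*$ is positive on $\mathcal E$. Moreover,

$$
\nabla\varphi_l(x^*)-c_{\mathcal B}'(x^*)^Ty^*_l=J^T\hat\omega^l,
$$

and this vector vanishes on $\mathcal I$. Since $g'(x^*)^Tv^*=z^*+\pi$ by (3.1), all residuals vanish.

(b) The active gradients are the $\nabla c_i(x^*)$ for $i\in\mathcal B$, whose $\mathcal I$-parts are independent, and nonzero multiples of $e_j$ for $j\in\mathcal A$. They are therefore independent, and the map $(c_{\mathcal B},g_{\mathcal E})$ is open at $x^*$. Thus there are points arbitrarily near $x^*$ with $c_{\mathcal B}=0$ and $g_{\mathcal E}>0$. The other inequalities remain strict at these points.

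(c) Suppose $K(w^*)\Delta w=0$. The complementarity rows give $\Delta s_i=0$ on $\mathcal E$ and $\Delta v_i=0$ off $\mathcal E$. The slack rows indexed by $\mathcal E$ then give $\Delta x_{\mathcal A}=0$. Together with $c'_{\mathcal B}(x^*)\Delta x=0$, this shows that $\Delta x\in T$.

Multiply the $l$th block of the dual rows by $u\in T$. The terms in $\Delta y_l$ vanish, and by (3.1) so do those in $\Delta v$. Every pair has a member in $\mathcal A$, so $u^T\nabla^2g_i\,\Delta x=0$ for all $i$. What remains is $u^TH(\hat\omega^l)\Delta x=0$. Admissibility gives $\Delta x=0$, and hence $\Delta s=0$. The dual rows indexed by $\mathcal I$ now give $\Delta y_l=0$, and those indexed by $\mathcal A$ give $\Delta v_{\mathcal E}=0$.

Finally, $K_p(w^*)\Delta w=a$ can be solved for any $a$ by determining, in this order:

1. $\Delta s_{\mathcal E}$ from the complementarity rows in $\mathcal E$;
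2. $\Delta x_{\mathcal A}$ from the slack rows in $\mathcal E$;
3. $\Delta x_{\mathcal I}$ from the rows of $c_{\mathcal B}$;
4. the remaining components of $\Delta s$, and then of $\Delta v$, from the remaining rows. □

The point $x^*$ is thus a strictly complementary KKT point of the limiting relaxation. It need not minimize that problem, and the analysis does not require it to.

## 4. The algorithm

### 4.1. Computing a search direction

The direction minimizes $\|K_d\Delta w+r_d\|$ subject to $K_p\Delta w=-r_p$. It is obtained from the linear system

$$
\begin{bmatrix}K_d^TK_d&K_p^T\\K_p&0\end{bmatrix}\begin{bmatrix}\Delta w\\ \xi\end{bmatrix}=-\begin{bmatrix}K_d^Tr_d\\ r_p\end{bmatrix}. \tag{4.1}
$$

When $q=1$, the matrix $K$ is square and (4.1) reduces to the standard primal-dual system $K\Delta w=-r$. In every case the linearized complementarity equations hold exactly, which is what permits steplengths near one.

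### 4.2. Choosing the relaxation

Given $x^0$ and a tolerance $\eta>0$, proceed as follows.

1. Take $\{j\mid x_j^0\le\eta\}$ for $\mathcal A$ and its complement for $\mathcal I$.
2. Form $\mathcal B$ and $\mathcal N$ as in section 3.1, with the gradients evaluated at $x^0$. Regard a vector as lying in a span if its distance from that span is at most $\eta$.
3. Let $y_l^0$ minimize $\|[\nabla\varphi_l(x^0)-c_{\mathcal B}'(x^0)^Ty]_{\mathcal I}\|$ over $y$. Put $z^0=\nabla\varphi_1(x^0)-c'_{\mathcal B}(x^0)^Ty_1^0$.
4. Let $\mathcal P$ consist of the $j\in\mathcal A$ that have a partner in $\mathcal I$ and satisfy $z_j^0\le-\zeta$. Set $\pi_j=\max\{0,\zeta-z^0_j\}$ on $\mathcal A\setminus\mathcal P$ and $\pi_j=0$ elsewhere. Define $\mathcal E$ and $\delta^*$ as in (3.2).
5. Set $s^0=\max\{g(x^0)+\delta^*,\eta e\}$. Set $v^0_{i(j)}=(z^0_j+\pi_j)/\beta_j(x^0)$ for $j\in\mathcal A$, and $v^0_i=\eta$ for $i\notin\mathcal E$.

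### 4.3. Parameter and steplength updates

At iteration $k$, set

$$
\mu_k=\min\{\tfrac12,\ \|r(w^k;0,\delta^*)\|^2\},\qquad \delta^k_i=\mu_k\ \ (i\in\mathcal E),\qquad \delta^k_i=\bar\delta\ \ (i\notin\mathcal E). \tag{4.2}
$$

The steplength is given by the fraction-to-the-boundary rule

$$
\alpha_k=\min\Big\{1,\ (1-\mu_k)\min_{\Delta s_i<0}\frac{-s^k_i}{\Delta s_i},\ (1-\mu_k)\min_{\Delta v_i<0}\frac{-v^k_i}{\Delta v_i}\Big\}. \tag{4.3}
$$

If $s^k,v^k>0$, then $\mu_k>0$, and so $s^{k+1},v^{k+1}>0$.

### 4.4. Algorithm summary

> **Algorithm 1.** Input: $x^0$ and $\eta$. Fixed parameters: $W$, $\zeta$, $\bar\delta$.
>
> Construct the relaxation and $w^0$ as in section 4.2. For $k=0,1,\dots$:
>
> 1. Compute $\mu_k$ and $\delta^k$ from (4.2).
> 2. Solve (4.1) for $\Delta w^k$, with $K=K(w^k)$ and $r=r(w^k;\mu_k,\delta^k)$.
> 3. Set $w^{k+1}=w^k+\alpha_k\Delta w^k$, with $\alpha_k$ from (4.3).

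We analyze the infinite sequence of iterates. A practical stopping test should include $\|c(x^k)\|$, because $r$ contains only $c_{\mathcal B}$.

## 5. Local convergence analysis

### 5.1. Active-set identification

**Lemma 5.1.** *There are constants $C_0,C_1,\eta_0>0$ with the following property. If $\eta>0$ and $C_0\|x^0-x^*\|\le\eta\le\eta_0$, then section 4.2 produces the sets $\mathcal A,\mathcal B,\mathcal N$ of $x^*$ and a compatible pair $(\mathcal P,\pi)$. Moreover,*

$$
\|\pi\|\le C_1,\qquad s^0,v^0>0,\qquad \|w^0-w^*\|\le C_1\eta .
$$

*Proof.* The active set is correct if $C_0\ge1$ and $2\eta_0<x_j^*$ for all $j\in\mathcal I$.

Assume that the first several decisions in step 2 agree with those at $x^*$. The gradients chosen so far are independent at $x^*$, so the next distance to be tested is a Lipschitz function of $x^0$ near $x^*$. If it vanishes at $x^*$, it is at most $\eta$ when $C_0$ is large. Otherwise it exceeds $\eta$ when $\eta_0$ is small. By induction, all $m+1$ decisions are correct.

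The vectors $y_l^0$ and $z^0$ are now Lipschitz functions of $x^0$, with values $y_l^*$ and $z^*$ at $x^*$. Hence $\pi$ is bounded. Step 4 gives $z^0_j+\pi_j\le-\zeta$ on $\mathcal P$ and $z_j^0+\pi_j\ge\zeta$ on $\mathcal A\setminus\mathcal P$. This proves $v^0>0$, and it proves (3.3) once $\|z^0-z^*\|\le\zeta/2$. The last estimate follows by comparing step 5 with (3.4). □

Under QG, a suitable $\eta$ can be obtained from the residual

$$
R(x,y)=\|c(x)\|+\operatorname{dist}(x,\Omega)+\|x\circ\nabla_x\mathcal L(x,y)\| .
$$

**Lemma 5.2.** *Suppose QG holds. For each $\rho>0$ there are $C,\epsilon>0$ such that*

$$
\|x-x^*\|^2\le C\,R(x,y)\quad\text{whenever }\|x-x^*\|\le\epsilon\text{ and }\|y\|\le\rho .
$$

*Proof.* Otherwise there are $x^k=x^*+h^k$ and $y^k\to\bar y$, with $0<t_k=\|h^k\|\to0$ and $R(x^k,y^k)=o(t_k^2)$. Put $z^k=\nabla_x\mathcal L(x^k,y^k)$, which tends to $\bar z=\nabla_x\mathcal L(x^*,\bar y)$.

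For $j\in\mathcal I$ we have $z_j^k=o(t_k^2)$. For $j\in\mathcal A$ we have $z_j^kh_j^k=z_j^kx_j^k=o(t_k^2)$. Hence $(z^k)^Th^k=o(t_k^2)$. Also, $\bar z_j\ne0$ implies $j\in\mathcal A$ and $h^k_j=o(t_k^2)$, so $\bar z^Th^k=o(t_k^2)$.

Since $c(x^k)=o(t_k^2)$, we have $c'(x^*)h^k=O(t_k^2)$. Therefore

$$
\nabla_x\mathcal L(x^*,y^k)^Th^k=\bar z^Th^k-(y^k-\bar y)^Tc'(x^*)h^k=o(t_k^2).
$$

The trapezoidal rule now gives

$$
\mathcal L(x^k,y^k)-\mathcal L(x^*,y^k)=\tfrac12\big(z^k+\nabla_x\mathcal L(x^*,y^k)\big)^Th^k+O(t_k^3)=o(t_k^2).
$$

Thus $F(x^k)-F(x^*)=o(t_k^2)$. The same estimate holds at a point of $\Omega$ nearest to $x^k$, since that point is within $o(t_k^2)$ of $x^k$. This contradicts QG. □

### 5.2. Quadratic convergence

The point $w^*$ depends on $(\mathcal P,\pi)$, and hence on $x^0$. The estimates for one iteration must therefore be uniform in this pair. The steplength argument below is the standard one; see [6, 25].

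**Lemma 5.3.** *Let $W$ be admissible. There are $C,\epsilon>0$ such that the following holds for every compatible pair with $\|\pi\|\le C_1$. If $s^k,v^k>0$ and $\epsilon_k:=\|w^k-w^*\|\le\epsilon$, then the matrix in (4.1) has condition number at most $C$, and*

$$
1-\alpha_k\le C\epsilon_k,\qquad \|w^{k+1}-w^*\|\le C\epsilon_k^2 .
$$

*Proof.* By Theorem 3.2(c), $K_p(w^*)$ has full row rank and $K_d(w^*)^TK_d(w^*)$ is positive definite on its null space. So the matrix in (4.1) is nonsingular at $w^*$.

There are finitely many sets $\mathcal P$, and for each of them the permitted vectors $\pi$ form a compact set. Hence the points $w^*$ form a compact set. The matrix and its inverse are therefore bounded on an $\epsilon$-neighborhood of this set, and the positive components of $s^*$ and $v^*$ have a uniform positive lower bound. All constants below are uniform for the same reason.

Write the solution of (4.1) as $\Delta w=-K^\sharp(w)r$. The matrix $K^\sharp(w)$ is bounded. It is a left inverse of $K(w)$, because if $r=K(w)h$, then $(\Delta w,\xi)=(-h,0)$ solves (4.1).

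By Theorem 3.2(a) and (4.2), both $\mu_k$ and $\|\delta^k-\delta^*\|$ are $O(\epsilon_k^2)$. Since $K$ is locally Lipschitz,

$$
r(w^k;\mu_k,\delta^k)=K(w^k)(w^k-w^*)+O(\epsilon_k^2).
$$

Consequently,

$$
\Delta w^k=-(w^k-w^*)+O(\epsilon_k^2). \tag{5.1}
$$

The linearized complementarity equations give

$$
\frac{\Delta s_i}{s^k_i}+\frac{\Delta v_i}{v^k_i}=-1+\frac{\mu_k}{s^k_iv^k_i}\ge-1 .
$$

One of $s^k_i$ and $v^k_i$ is bounded away from zero, so one quotient on the left is $O(\epsilon_k)$. Both quotients are therefore at least $-1-O(\epsilon_k)$. By (4.3),

$$
\alpha_k\ge\frac{1-\mu_k}{1+O(\epsilon_k)}\ge1-O(\epsilon_k).
$$

Finally, (5.1) yields $w^{k+1}-w^*=(1-\alpha_k)(w^k-w^*)+O(\epsilon_k^2)=O(\epsilon_k^2)$. □

**Theorem 5.4.** *Let $x^*$ be a jointly nondegenerate feasible point of (MPEC). Let $W$ be the identity or any other admissible matrix, and let $\zeta,\bar\delta>0$. Then there are $C_0,C,\bar\eta>0$ such that, whenever $\eta>0$ and*

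$$
C_0\|x^0-x^*\|\le\eta\le\bar\eta, \tag{5.2}
$$

*Algorithm 1 is well defined and has the following properties.*

(a) *The iterates satisfy $s^k,v^k>0$ and converge to the point $w^*$ of (3.4), whose primal part is $x^*$. Moreover, $\alpha_k\to1$ and*

$$
\|w^{k+1}-w^*\|\le C\|w^k-w^*\|^2\quad\text{for all }k .
$$

(b) *The problems (MPEC-$\delta^k$) and their limit (MPEC-$\delta^*$) have a common strictly feasible point. The limit satisfies LICQ and strict complementarity at $w^*$.*

(c) *The matrices in (4.1) have condition numbers at most $C$.*

*Proof.* Take the constants of Lemmas 5.1 and 5.3, and choose $\bar\eta\le\eta_0$ with $C_1\bar\eta\le\min\{\epsilon,1/(2C)\}$. By Lemma 5.1, Lemma 5.3 applies at $k=0$. Each application at least halves the error and preserves positivity, so it applies for every $k$. This proves (a) and (c). Since $\delta^k\ge\delta^*$ and $\delta^k\to\delta^*$, part (b) follows from Theorem 3.2. □

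**Corollary 5.5.** *Suppose QG holds. Let $W$ be admissible, for example the identity or almost any single column. For each $\rho>0$ there is an $\epsilon>0$ such that the conclusions of Theorem 5.4 hold with*

$$
\eta=R(x^0,y)^{1/3}
$$

*whenever $\|x^0-x^*\|\le\epsilon$, $\|y\|\le\rho$ and $0<R(x^0,y)\le\epsilon$.*

*Proof.* Proposition 2.4 gives joint nondegeneracy. Lemma 5.2 gives $\|x^0-x^*\|=O(\eta^{3/2})$, so (5.2) holds for small $\epsilon$. □

If instead $R(x^0,y)=0$, then $x^0=x^*$ by Lemma 5.2. The corollary thus covers every start near $(x^*,y^*)$, for any multiplier $y^*$.

By Proposition 2.4(a), the corollary applies under the assumptions of [2], and it still applies when MPEC-LICQ and strict complementarity are deleted from them. With a single column $W$, the search direction is the standard one.

**Remark 5.6.** Some input besides $x^0$, such as $\eta$ or $y$, is unavoidable. Put $t=x-1$, and minimize $t^2$ subject to $t^8\sin(1/t)=0$. The point $t=0$ satisfies QG. It is a limit of isolated feasible points, each of which satisfies LICQ and SOSC. A method whose only input is $x^0$ cannot converge to each of these points from all sufficiently close starts.

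## 6. Necessity of joint nondegeneracy

By a *method* we mean any deterministic rule that generates points $x^0,x^1,\dots$, where $x^k$ depends on the data only through their germs at $x^0,\dots,x^{k-1}$. It may therefore use derivatives of every order and unlimited computation. The starting point and all parameters are part of the rule, and every point at which the data are evaluated counts as an iterate.

The *type* of a feasible point consists of its active set and the ranks of the Jacobians of $c$ and $F$ with respect to the inactive variables.

### 6.1. A one-dimensional family

Let $b=(b_1,b_2,\dots)$ be a sequence of independent, uniformly distributed signs.

**Lemma 6.1.** *There are $C^\infty$ functions $\psi_b:\mathbb R\to[0,\infty)$ with the following properties.*

(a) *$\psi_b$ and each of its derivatives are bounded uniformly in $b$, and $\psi_b$ has exactly one zero $\theta_b$, which lies in $(-1,1)$.*

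(b) *Suppose a fixed rule generates $\tau_k$ from the germs of $\psi_b$ at $\tau_0,\dots,\tau_{k-1}$. Then, for almost every $b$, we have $|\tau_k-\theta_b|\ge5^{-3k-4}$ for all large $k$.*

*Proof.* Put $a_0=0$, $a_{l+1}=a_l+2b_{l+1}5^{-l-1}$, and $D_l=[a_l-5^{-l},a_l+5^{-l}]$. These intervals are nested and shrink to a point $\theta_b$. For fixed $l$, the $2^l$ possible intervals $D_l$ are disjoint.

Choose a $C^\infty$ function $\chi:\mathbb R\to[0,1]$ that equals $1$ outside $(-1,1)$ and vanishes exactly on $[\frac15,\frac35]$. Define

$$
\psi_b(\tau)=\sum_{l\ge0}2^{-l^2}\chi\big(b_{l+1}5^l(\tau-a_l)\big).
$$

The $l$th term vanishes exactly on $D_{l+1}$, and $\sum_l2^{-l^2}5^{lp}<\infty$ for every $p$. This proves (a).

If $\tau\notin D_l$, the terms from the $l$th onward are constant near $\tau$. The germ of $\psi_b$ at $\tau$ then depends only on $b_1,\dots,b_l$. Define

$$
\ell_0=0,\qquad \ell_{k+1}=\min\{l\ge\ell_k\mid\tau_k\notin D_l\}.
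$$

We claim that $\ell_k$ is an almost surely finite stopping time for $b$, and that the first $\ell_k$ signs determine $\tau_0,\dots,\tau_k$. This is clear for $k=0$. If it holds for $k$, then $\ell_{k+1}$ is a stopping time, and disjointness of the intervals gives

$$
\Pr(\ell_{k+1}-\ell_k>i\mid b_1,\dots,b_{\ell_k})\le2^{-i}\qquad(i\ge0). \tag{6.1}
$$

So $\ell_{k+1}$ is almost surely finite. The points $\tau_0,\dots,\tau_k$ lie outside $D_{\ell_{k+1}}$, so the first $\ell_{k+1}$ signs determine the germs at these points, and hence $\tau_{k+1}$. This proves the claim.

By (6.1), the conditional expectation of $(3/2)^{\ell_{k+1}-\ell_k}$ is at most $\sum_{i\ge1}(3/4)^i=3$. Hence $\mathbb E\,(3/2)^{\ell_k}\le3^k$, and Markov's inequality gives $\Pr(\ell_k\ge3k)\le(8/9)^k$.

By the Borel–Cantelli lemma, almost surely $\tau_k\notin D_{3k+3}$ for all large $k$. Since $\theta_b\in D_{3k+4}$, it follows that $|\tau_k-\theta_b|\ge\frac25\,5^{-3k-3}$. □

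### 6.2. The lower bound

We now embed $\psi_b$ along a curve tangent to a common null vector of the reduced Hessians.

**Theorem 6.2.** *Let $x^*$ be a local minimizer of (MPEC) that is not jointly nondegenerate, and let $\epsilon>0$. There are data $F_b=(f_b,c_b)$ with locally Lipschitz second derivatives, of class $C^\infty$ if $F$ is, and a neighborhood $V$ of $x^*$, with the following properties.*

(a) *The restriction of $F_b-F$ to $\mathcal F$ has $C^2$ norm at most $\epsilon$. If $x^*$ is calm, then $F_b-F$ has $C^2$ norm at most $\epsilon$ on $\mathbb R^N$.*

(b) *The MPEC with data $F_b$, restricted to $V$, has a unique minimizer $x_b$. This point has the same type as $x^*$, and $\|x_b-x^*\|\le\epsilon$.*

(c) *For every method and almost every $b$, the iterates on this MPEC satisfy*

$$
\liminf_{k\to\infty}\|x^k-x_b\|^{1/k}\ge\tfrac1{125}.
$$

*Proof.* Let $d\in T$ be a unit vector satisfying (2.2). Derivatives without an argument are taken at $x^*$.

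*Step 1: reduction to two cases.* If $x^*$ is calm, then (2.1) at the points $x^*\pm td$ gives $f'd=0$.

If $x^*$ is not calm, restrict the problem to $\mathcal F$. The restricted problem has no pairs and no active bounds, and $x^*_{\mathcal I}$ is a local minimizer of it that is not jointly nondegenerate. Suppose a family $\tilde F_b$ has been built for it. Then $F_b(x)=\tilde F_b(x_{\mathcal I})+(e^Tx_{\mathcal A},0)$ satisfies (a)–(c), because $x_{\mathcal A}\ge0$ on $\Omega$ and the added term does not depend on $b$.

After a change of the sign of $d$, it therefore suffices to treat the following cases, with the $C^2$ norm taken on the whole space:

- (i) $f'd=0$, and either $x^*$ is calm or $\mathcal A=\emptyset$;
- (ii) $f'd>0$ and $\mathcal A=\emptyset$.

*Step 2: a normal form.* Let $G=F$ in case (i) and $G=c$ in case (ii). Then $G'd=0$. By (2.2), $G''(d,u)$ lies in the range of $G'_{\mathcal I}$ for every $u\in T$. Hence there is a linear map $M:\mathbb R^N\to\mathcal F$ such that $u\mapsto G''(d,u)+G'Mu$ vanishes on $T$. Since $T$ is the null space of $u\mapsto(c'u,u_{\mathcal A})$, there are matrices $P$ and $Q$ with

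$$
G''(d,u)+G'Mu=Pc'u+Qu_{\mathcal A}\quad\text{for all }u\in\mathbb R^N. \tag{6.2}
$$

For $t\in\mathbb R$ and $u\perp d$, put

$$
\Psi(t,u)=x^*+td+u+tMu+\tfrac12t^2Md .
$$

This is a local diffeomorphism with $\Psi(t,u)_{\mathcal A}=u_{\mathcal A}$. We use $(t,u)$ as coordinates of $x$ near $x^*$. Note that $\Psi(t,u)\in\Omega$ if and only if $x^*+u\in\Omega$.

Taylor expansion gives

$$
G(\Psi(t,u))=G(x^*+u)+t\big[G''(d,u)+G'Mu\big]+\tfrac12t^2\big[G''(d,d)+G'Md\big]+o(t^2+\|u\|^2).
$$

The second bracket vanishes because $d\in T$. By (6.2), therefore,

$$
G(\Psi(t,u))=G(x^*+u)+t\big[Pc(x^*+u)+Qu_{\mathcal A}\big]+o(t^2+\|u\|^2). \tag{6.3}
$$

Let $\vartheta$ be a $C^\infty$ function supported in the open unit ball and equal to $1$ on the ball of radius $\frac12$. Put $\vartheta_\varrho(x)=\vartheta((x-x^*)/\varrho)$. For any $C^2$ function $E$, the product rule gives

$$
E(x)=o(\|x-x^*\|^2)\quad\Longrightarrow\quad\|\vartheta_\varrho E\|_{C^2}\to0\ \text{ as }\varrho\to0 . \tag{6.4}
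$$

In both cases we take $\varrho\le\epsilon$ so small that the coordinates are defined on the closed ball of radius $\varrho$ about $x^*$. We then take $t_0>0$ so small that $\vartheta_\varrho=1$ on

$$
V=\{\Psi(t,u)\mid |t|<t_0,\ \|u\|<t_0\}.
$$

The minimizer will be $x_b=\Psi(t_0\theta_b,0)$, whose active set is $\mathcal A$.

*Step 3: case (i).* Define

$$
\hat F(\Psi(t,u))=F(x^*+u)+t\big[Pc(x^*+u)+Qu_{\mathcal A}\big]
$$

and

$$
F_b=F+\vartheta_\varrho\Big[\hat F-F+\big(\nu e^Tu_{\mathcal A}+\nu\|u\|^2+\nu'\psi_b(t/t_0),\ 0\big)\Big].
$$

Choose the positive constants $\varrho,\nu,t_0,\nu'$ small, in this order. By (6.3), (6.4) and Lemma 6.1(a), property (a) then holds for all $b$.

Let $\Psi(t,u)\in V$ be feasible for the new problem. Denote by $P_c$ and $Q_c$ the rows of $P$ and $Q$ that belong to $c$. Then $x^*+u\in\Omega$ and

$$
(I+tP_c)\,c(x^*+u)=-tQ_cu_{\mathcal A}.
$$

Hence $\|c(x^*+u)\|\le C|t|\,\|u_{\mathcal A}\|$. If $x^*$ is calm, (2.1) gives

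$$
\hat F_0(\Psi(t,u))\ge f(x^*)-C'|t|\,\|u_{\mathcal A}\|,
$$

with $C'$ independent of the four constants. If $\mathcal A=\emptyset$, then $c(x^*+u)=0$, and the same inequality follows from local minimality.

Take $t_0\le\nu/C'$. Since $\|u_{\mathcal A}\|\le e^Tu_{\mathcal A}$, we obtain

$$
f_b(\Psi(t,u))\ge f(x^*)+\nu\|u\|^2+\nu'\psi_b(t/t_0).
$$

The point $x_b$ is feasible and has value $f(x^*)$. It is therefore the unique minimizer in $V$.

Because $\psi_b'(\theta_b)=0$, the derivative of $F_b\circ\Psi$ along the face at $(t,0)=(t_0\theta_b,0)$ is

$$
(\dot t,\dot u)\mapsto\big(I+t[\,0\ \ P\,]\big)J\dot u ,
$$

and that of $c_b\circ\Psi$ is $(I+tP_c)c'\dot u$. The left factors are invertible for small $t_0$, and $Jd=0$. Both ranks are therefore unchanged.

*Step 4: case (ii).* Put $\bar c(t,u)=(I+tP)^{-1}c(\Psi(t,u))$. By (6.3),

$$
\bar c(t,u)=\bar c(0,u)+o(t^2+\|u\|^2). \tag{6.5}
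$$

The point $x^*$ is a strict local minimizer of $\hat f=f+\|x-x^*\|^4$ on the feasible set. Since $f'd>0$, the implicit function theorem describes the set $\{\hat f\le f(x^*)\}$ locally as $\{t\le h(u)\}$, where $h(0)=0$ and $h$ is as smooth as $f$. Hence, for small $u$ and small $\sigma\ge0$,

$$
\bar c(h(u)-\sigma,u)=0\quad\Longleftrightarrow\quad \sigma=0\ \text{ and }\ u=0 . \tag{6.6}
$$

Define

$$
\hat F^\sigma(\Psi(t,u))=\big(\hat f(\Psi(t,u)),\ (I+tP)\,\bar c(h(u)-\sigma,u)\big),
$$

and let $F_b=F+\vartheta_\varrho[\hat F^\sigma-F]$ with $\sigma=\nu'\psi_b(t/t_0)$.

By (6.5), $\hat F^0-F=o(\|x-x^*\|^2)$, so (6.4) applies to this difference. For fixed $\varrho$ and $t_0$, the effect of substituting $\sigma$ tends to zero in $C^2$ as $\nu'\to0$, uniformly in $b$. This proves (a).

By (6.6), $x_b$ is the only feasible point in $V$. Since $\partial_t\bar c(0,0)=0$, the derivative of $c_b\circ\Psi$ at this point is $(\dot t,\dot u)\mapsto(I+tP)c'\dot u$, which has the rank of $c'$. It annihilates the $t$-direction, whereas $\partial_t(\hat f\circ\Psi)>0$. Thus the rank of $F_b'(x_b)$ exceeds that of $c_b'(x_b)$ by one, as at $x^*$.

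*Step 5: the rate.* Put $\tau(x)=t(x)/t_0$ if $\|x-x^*\|<\varrho$, and $\tau(x)=2$ otherwise. In both cases, the germ of $F_b$ at $x$ is determined by $x$ and the germ of $\psi_b$ at $\tau(x)$. A method therefore induces a rule $\tau_k=\tau(x^k)$ of the kind in Lemma 6.1(b).

The coordinate $t$ is Lipschitz on the ball, and points outside the ball are at least $\varrho/2$ from $x_b$. Hence $|\tau(x)-\theta_b|\le L\|x-x_b\|$ for some $L$ and all $x$. Property (c) now follows from Lemma 6.1(b). □

To combine the two theorems, fix a local minimizer $x^*$. Let $\mathcal K_\epsilon$ be the class of pairs $(\tilde F,\tilde x)$ such that:

- $\tilde F$ has locally Lipschitz second derivatives and is within $\epsilon$ of $F$ in the $C^2$ norm on $\mathcal F$;
- $\tilde x$ is a strict local minimizer of the MPEC with data $\tilde F$, has the type of $x^*$, and lies within $\epsilon$ of $x^*$.

**Corollary 6.3.** *Let $x^*$ be a local minimizer of (MPEC).*

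(a) *If $x^*$ is jointly nondegenerate, then for small $\epsilon$ Theorem 5.4 applies, with $W=I$, to every member of $\mathcal K_\epsilon$.*

(b) *Otherwise, for every $\epsilon>0$ and every countable collection of methods, $\mathcal K_\epsilon$ has a member on which none of these methods converges to $\tilde x$ superlinearly, even in the R-sense.*

*If $x^*$ is calm, both statements also hold when $\mathcal K_\epsilon$ is defined with the $C^2$ norm on $\mathbb R^N$.*

*Proof.* (a) Suppose there are members of $\mathcal K_{1/k}$ with unit vectors $d^k$ satisfying their versions of (2.2). Their first and second derivatives along the face converge to those of $F$ at $x^*$. The ranks are constant, so the orthogonal projectors onto their spaces $T$ and $\Lambda$ converge as well. A limit point of $\{d^k\}$ then lies in $T$ and satisfies (2.2) at $x^*$, a contradiction.

(b) Apply Theorem 6.2, and use the fact that a countable union of null sets is null. □

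The collection in (b) may consist of one algorithm run with all rational starting points, multiplier estimates and parameter values. A closer start therefore does not restore superlinear convergence. Nor does a bounded number of extra evaluations per iteration, which changes only the constant $1/125$.

## 7. Conclusions

The interior-point approach of [2] extends to MPECs without constraint qualifications, strict complementarity or strong stationarity. Joint nondegeneracy suffices for local quadratic convergence, given a tolerance that satisfies (5.2). In the sense of Corollary 6.3, it is also necessary for the superlinear convergence of any method.

The analysis is local, and we have not studied globalization or numerical performance. The lower bound uses smooth, nonanalytic perturbations. Whether they can be made small on the whole space at a minimizer that is not calm remains open.

## References

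[1] M. Anitescu, *A superlinearly convergent sequential quadratically constrained quadratic programming algorithm for degenerate nonlinear programming*, SIAM J. Optim., 12 (2002), pp. 949–978.

[2] A.-V. DeMiguel, M. P. Friedlander, F. J. Nogales, and S. Scholtes, *An interior-point method for MPECs based on strictly feasible relaxations*, Working Paper 04-24, Universidad Carlos III de Madrid, 2004. See also SIAM J. Optim., 16 (2005), pp. 587–609.

[3] F. Facchinei, A. Fischer, and C. Kanzow, *On the accurate identification of active constraints*, SIAM J. Optim., 9 (1998), pp. 14–32.

[4] D. Fernández and M. Solodov, *Stabilized sequential quadratic programming for optimization and a stabilized Newton-type method for variational problems*, Math. Program., 125 (2010), pp. 47–73.

[5] H. Flanders, *On spaces of linear transformations with bounded rank*, J. London Math. Soc., 37 (1962), pp. 10–16.

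[6] A. Forsgren, P. E. Gill, and M. H. Wright, *Interior methods for nonlinear optimization*, SIAM Rev., 44 (2002), pp. 525–597.

[7] H. Gfrerer, *Optimality conditions for disjunctive programs based on generalized differentiation with application to mathematical programs with equilibrium constraints*, SIAM J. Optim., 24 (2014), pp. 898–931.

[8] L. Guo, G.-H. Lin, and J. J. Ye, *Solving mathematical programs with equilibrium constraints*, J. Optim. Theory Appl., 166 (2015), pp. 234–256.

[9] F. Harder, P. Mehlitz, and G. Wachsmuth, *Reformulation of the M-stationarity conditions as a system of discontinuous equations and its solution by a semismooth Newton method*, SIAM J. Optim., 31 (2021), pp. 1459–1488.

[10] J. D. Hauenstein and C. W. Wampler, *Isosingular sets and deflation*, Found. Comput. Math., 13 (2013), pp. 371–403.

[11] A. F. Izmailov and M. V. Solodov, *Newton-type methods for optimization problems without constraint qualifications*, SIAM J. Optim., 15 (2004), pp. 210–228.

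[12] A. F. Izmailov and M. V. Solodov, *An active-set Newton method for mathematical programs with complementarity constraints*, SIAM J. Optim., 19 (2008), pp. 1003–1027.

[13] A. F. Izmailov and M. V. Solodov, *Stabilized SQP revisited*, Math. Program., 133 (2012), pp. 93–120.

[14] A. F. Izmailov and E. I. Uskov, *On the application of Newton-type methods to Fritz John optimality conditions*, Zh. Vychisl. Mat. Mat. Fiz., 51 (2011), pp. 1194–1208.

[15] S. Leyffer, *MacMPEC: AMPL collection of MPECs*, Argonne National Laboratory.

[16] S. Leyffer, G. López-Calva, and J. Nocedal, *Interior methods for mathematical programs with complementarity constraints*, SIAM J. Optim., 17 (2006), pp. 52–77.

[17] A. Leykin, J. Verschelde, and A. Zhao, *Newton's method with deflation for isolated singularities of polynomial systems*, Theoret. Comput. Sci., 359 (2006), pp. 111–122.

[18] A. Nurkanović, *Local convergence results for sequential quadratic programming with complementarity constraints*, arXiv:2604.18192, 2026.

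[19] A. Pozharskiy, F. Pacaud, M. Diehl, and A. Nurkanović, *CCOpt: an open-source solver for large-scale mathematical programs with complementarity constraints*, arXiv:2604.18726, 2026.

[20] A. U. Raghunathan and L. T. Biegler, *An interior point method for mathematical programs with complementarity constraints (MPCCs)*, SIAM J. Optim., 15 (2005), pp. 720–750.

[21] H. Scheel and S. Scholtes, *Mathematical programs with complementarity constraints: Stationarity, optimality, and sensitivity*, Math. Oper. Res., 25 (2000), pp. 1–22.

[22] S. Scholtes, *Convergence properties of a regularization scheme for mathematical programs with complementarity constraints*, SIAM J. Optim., 11 (2001), pp. 918–936.

[23] K. Sikorski and G. M. Trojan, *Asymptotic near optimality of the bisection method*, Numer. Math., 57 (1990), pp. 421–433.

[24] Y. Wu, Y. Wang, and Y. Hu, *On primal superlinear convergence of stabilized sequential quadratic programming*, arXiv:2611.36313, 2026.

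[25] H. Yamashita and H. Yabe, *Superlinear and quadratic convergence of some primal-dual interior point methods for constrained optimization*, Math. Program., 75 (1996), pp. 377–397.
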